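# Where should SCOP pin? The minimax number of constraint-free problems for an increasing demand

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The SCOP algorithm treats a bound on a scalar state by solving constraint-free problems, each pinned to the bound where the previous solution violated it most. We ask whether these pins are the best ones. We consider the hybrid vehicle model with a bounded, increasing demand, and all deterministic rules that observe each solution only through its co-state and its local behavior at the pin and at the peak. After $n$ subproblems, the worst-case error of SCOP on the co-state is $\exp(-n\ln n+O(n))$. The smallest possible worst-case error is $\exp(-\gamma n^2+O(n\ln n))$, with an explicit constant $\gamma\approx0.251$. This rate is attained by a bracketing variant of SCOP, which also applies to more general problems with single-peaked trajectories.**

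## I. INTRODUCTION

Indirect methods locate the contact of a scalar state with its bound in two ways: (i) by shooting on the junction conditions [3]; (ii) by following the largest violation of the bound. The SCOP algorithm of Rousseau, Tran and Sinoquet [1] and the splitting method of van Keulen et al. [2] are of the second kind. In [1], SCOP is shown to converge for a hybrid vehicle with increasing demand, and for a rope, where it reduces to the Babylonian square-root algorithm.

On these models SCOP is Newton's method for a convex equation, that is, Dinkelbach's method [4]. Its global speed follows from an inequality of Radzik [5], and a look-ahead version is studied in [6]. The related chord algorithm is analyzed in [7]. Minimax search for the zero of a convex function goes back to [8]. For monotone concave equations of low smoothness, Newton's iteration attains the minimax rates among deterministic methods [9].

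One might therefore expect SCOP to be optimal. However, those methods choose a value of the unknown, here the co-state, whereas a SCOP subproblem is chosen by its end point. This paper determines what that freedom is worth. For a bounded increasing demand and the rules defined in Section II, we obtain:

| Rule | Worst-case error after $n$ subproblems |
|---|---|
| any rule that ignores the peak | at least $\exp(-Cn)$ |
| SCOP | $\exp(-n\ln n+O(n))$ |
| best rule | $\exp(-\gamma n^2+O(n\ln n))$ |

Here

$$\gamma=\left(2\int_0^\infty\frac{dr}{\ln^2(1+e^r)}\right)^{-1}\approx0.251. \tag{1}$$

The last line is the main result, and the other two serve for comparison. Combining bisection with Newton's method [10], splitting unevenly when outcomes have unequal values [11], and answering queries adversarially [12] are classical ideas. To our knowledge, the rate, its constant and the matching lower bound are new.

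## II. DESCRIPTION OF THE METHOD

### A. Statement of the problem

The vehicle model of [1, Section IV] is

$$\min_{u(\cdot)}\int_0^T\alpha^2u^2\,dt,\qquad \dot x=-\alpha(1-u),\quad x(0)=x(T)=\chi_0,\quad x\le x_{\max}.$$

We call $\alpha(t)$ the demand, and set $h=x_{\max}-\chi_0>0$ and $A(t)=\int_0^t\alpha$.

For $0<s\le T$ and $Z\in\mathbb R$, the subproblem $\mathscr Q[s,Z]$ is posed on $[0,s]$, with $x(s)=Z$ and without the bound. We call $(s,Z)$ its *pin*. By Pontryagin's principle, its solution is

$$x(t;c)=\chi_0+ct-A(t),\qquad c=\frac{Z-\chi_0+A(s)}{s}. \tag{2}$$

The constant $c$ equals $-p/2$ in the notation of [1], and we call it the co-state. We write $c_0$ for the co-state of $\mathscr Q[T,\chi_0]$, and $c(s)$ for that of $\mathscr Q[s,x_{\max}]$. Thus $c(s)=(h+A(s))/s$.

Fix $\bar\alpha>4h/T$. Let $\mathcal A$ be the set of strictly increasing $C^\infty$ demands with values in $]0,\bar\alpha[$ for which $x(\cdot;c_0)$ exceeds $x_{\max}$. It is nonempty, since it contains smoothed steps at $T/2$. Let $\mathcal A_{j,B}$ be the subset where $|\alpha^{(i)}|\le B$ for $1\le i\le j$.

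By [1, Proposition 4.1], for $\alpha\in\mathcal A$ the optimal trajectory is $x(\cdot;c^*)$ up to the contact time $t^*$. The pair $(t^*,c^*)$ is the unique solution of $x(t^*;c^*)=x_{\max}$, $\dot x(t^*;c^*)=0$. The trajectories are strictly concave, so

$$c^*=\alpha(t^*)=\min_s c(s)<c_0,\qquad t^*\ge\tau:=h/\bar\alpha .$$

The task is to compute $c^*$.

### B. Rules for choosing the pins

The *peak time* of a subproblem is the time at which its solution is largest on $[0,s]$. The *report* of a subproblem consists of its co-state, its peak time, and the germs of its solution at $s$ and at the peak time. In particular, it contains the size of the violation and all derivatives at both points. Some such restriction is needed, because a whole trajectory would reveal $\alpha$.

A *rule* chooses $n$ pins successively, each as an arbitrary deterministic function of the earlier reports, and then returns a number $\hat c$. For a class $\mathcal C$ of demands, let

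$$\mathcal E_n(\mathcal C)=\inf_{\text{rules}}\ \sup_{\alpha\in\mathcal C}|\hat c-c^*|.$$

SCOP is the rule that starts with $\mathscr Q[T,\chi_0]$, always pins to $x_{\max}$ at the previous peak time, and returns the last co-state. We denote its worst-case error by $\mathcal S_n(\mathcal C)$.

### C. The B-SCOP method

We keep a bracket $[a,b]$ containing $t^*$ and pin inside it. For $r\ge0$, define

$$\ell(r)=\ln(1+e^r),\qquad J(r)=\int_r^\infty\ell^{-2},\qquad \varphi=\ell J.$$

For $m>0$ and $L\ge0$, let $r\ge0$ be the solution of $r/\varphi(r)=L/m$, which is unique by Section III. Put

$$\theta(m,L)=\ell'(r)=\frac{e^r}{1+e^r}\in[\tfrac12,1[.$$

---

**Algorithm 1. B-SCOP**

---

**data:** the number $n\ge2$ of subproblems
**begin**
&emsp;Solve $\mathscr Q[T,\chi_0]$; set $a=0$ and $b=$ its peak time
&emsp;**for** $m=n-2$ **down to** $1$ **do**
&emsp;&emsp;Set $L=\ln\frac{T}{b-a}$ and $s=a+\theta(m,L)(b-a)$
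&emsp;&emsp;Solve $\mathscr Q[s,x_{\max}]$
&emsp;&emsp;**if** the solution exceeds $x_{\max}$ **then** $b=$ its peak time **else** $a=s$
&emsp;**end**
&emsp;Solve $\mathscr Q[b,x_{\max}]$ and return its co-state
**end**

---

The choice $\theta=1$ would give SCOP. B-SCOP behaves like bisection when $L/m$ is small, and like SCOP when $L/m$ is large.

## III. A VALUE FUNCTION FOR THE BRACKET

We shall see that a violating pin multiplies the error by roughly the width $e^{-L}$ of the bracket, whereas any other pin only narrows the bracket. Both the upper and the lower bound rest on a function that measures this trade-off.

Since $1/\ell(r)=\int_r^\infty\ell'\ell^{-2}$ and $\ell'$ increases to $1$, we have $\ell'J\le1/\ell\le J$. Together with $\varphi'=(\ell'\varphi-1)/\ell$, this gives

$$1\le\varphi\le1+e^{-r},\qquad -e^{-r}/\ell\le\varphi'\le0. \tag{3}$$

Hence $\xi=r/\varphi(r)$ is an increasing bijection of $[0,\infty[$, and $0<dr/d\xi\le\varphi$. With $r$ determined by $\xi=L/m$, define

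$$\lambda=\frac m{\varphi(r)},\qquad H=\lambda\,\ell(r),\qquad V(m,L)=\tfrac12(mH+L\lambda).$$

*Lemma 3.1:* Let $m>0$, $L\ge0$ and $\theta=\theta(m,L)$.

1) We have $V(m,0)=\gamma m^2$, $\ 0\le V_L\le m$, and $|V(1,L)-L|\le1$.

2) Each of the numbers

$$L+V\Big(m,L+\ln\frac1\theta\Big),\qquad V\Big(m,L+\ln\frac1{1-\theta}\Big)$$

differs from $V(m+1,L)$ by at most $2$.

*Proof:* **First derivatives**. From $m=HJ$ and $L=\lambda r$, we get

$$H\,dm-m\,dH=H^2dJ=-\lambda^2dr,\qquad \lambda\,dL-L\,d\lambda=\lambda^2dr.$$

Adding these gives $m\,dH+L\,d\lambda=H\,dm+\lambda\,dL$. Therefore $V_m=H$ and $V_L=\lambda\in[0,m]$. At $L=0$ we have $r=0$, so $V=m^2/(2J(0))=\gamma m^2$.

Write $H=L+mw(r)$, where $w=(\ell-r)/\varphi\in[0,\ln2]$. For $m=1$, we have $0\le H-L\le\ln2$ and $0\le L-L\lambda\le re^{-r}$. This proves 1).

**Second derivatives**. By (3),

$$0\le V_{LL}=-\frac{\varphi'}{\varphi^2}\frac{dr}{d\xi}\le\frac{e^{-r}}{\ell(r)},$$

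and this upper bound decreases as $L$ grows. Since $\ell(r)\le e^r$, it follows that

$$0\le V(m,L+y)-V(m,L)-\lambda y\le\tfrac12\qquad\text{for }0\le y\le\ell(r). \tag{4}$$

By (3) again, $|w'|\le2e^{-r}$. Also $\xi\,dr/d\xi\le r$. Hence

$$|V_{mm}|=\Big|w-\xi\frac{dr}{d\xi}w'\Big|\le\ln2+2re^{-r}<2,$$

so that

$$|V(m+1,L)-V(m,L)-H|\le1. \tag{5}$$

**Balance**. We have $\ln\frac1\theta=\ell-r$ and $\ln\frac1{1-\theta}=\ell$. Moreover, $L+\lambda(\ell-r)=\lambda\ell=H$. Assertion 2) now follows from (4) and (5). ■

## IV. ANALYSIS FOR SINGLE-PEAKED PROBLEMS

In this section the cost and the dynamics are arbitrary, while the end conditions and the bound are unchanged. We assume that the solutions of the subproblems are restrictions of a family of $C^1$ curves $x(\cdot;c)$, $c\in\mathbb R$, defined on $[0,T]$ and starting at $\chi_0$. The problem is *single-peaked* if the following hold, with positive constants $M_1,M_2,\tau,D$.

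- **(P1)** For $c>c'$ and all $t$, $\ M_1(c-c')\le\dot x(t;c)-\dot x(t;c')\le M_2(c-c')$.
- **(P2)** Some $x(\cdot;c^*)$ has maximum $x_{\max}$, attained at a time $t^*\in[\tau,T[$, and $0<c_0-c^*\le D$.
- **(P3)** For $c\ge c^*$, the curve $x(\cdot;c)$ increases strictly up to some time and decreases strictly afterwards, the second phase being possibly empty.

By (P1), exactly one curve passes through each pin. Every $\alpha\in\mathcal A$ gives a single-peaked problem, with $M_1=M_2=1$ and $D=\bar\alpha$. We set $K=M_2T/(M_1\tau)\ge1$.

*Lemma 4.1:* Consider a single-peaked problem.

1) If $s\le t^*$, the solution of $\mathscr Q[s,x_{\max}]$ does not exceed $x_{\max}$.

2) If $s>t^*$, it exceeds $x_{\max}$, its co-state is larger than $c^*$, and its peak time lies in $]t^*,s[$. The same holds for $\mathscr Q[T,\chi_0]$.

3) If $c>c^*$, if $x(\cdot;c)$ is increasing on $[0,b]$, and if $t^*\le s\le b$, then

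$$0\le c(s)-c^*\le K\,\frac{s-t^*}{T}\,(c-c^*).$$

*Proof:* Since $x(s;c^*)\le x_{\max}$, we have $c(s)\ge c^*$, strictly if $s\ne t^*$. For any $c>c^*$, (P1) gives $\dot x(\cdot;c)>0$ on $[0,t^*]$ and $x(t^*;c)>x_{\max}$. Assertions 1) and 2) follow from this and (P3).

In 3), we have $\dot x(\cdot;c)\ge0$ on $[t^*,s]$, so $\dot x(\cdot;c^*)\ge-M_2(c-c^*)$ there. Consequently,

$$M_1\tau\,(c(s)-c^*)\le x_{\max}-x(s;c^*)\le M_2(s-t^*)(c-c^*).\qquad■$$

This lemma already yields an exponent of order $n^2$. Indeed, $n/2$ bisection steps followed by $n/2$ SCOP steps give an error of at most $\exp(-\frac{\ln2}{4}n^2+O(n))$. The function $\theta$ improves the constant $\frac{\ln 2}{4}\approx0.173$ to $\gamma$.

*Theorem 4.1:* For every single-peaked problem and every $n\ge2$, the output of B-SCOP satisfies

$$0\le\hat c-c^*\le D\,(e^2K)^{n-1}\exp\big(-\gamma(n-1)^2\big).$$

*Proof:* **Invariant**. By Lemma 4.1, we always have $a\le t^*<b$, and $b$ is the peak time of the last violating solution. Let $c^*+d$ be the co-state of that solution. Before the step with index $m$, consider

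$$\Psi=\ln(1/d)+V(m+1,L).$$

Initially, $\Psi\ge-\ln D+\gamma(n-1)^2$.

**One step**. Suppose that the new solution violates the bound. By Lemma 4.1, $d$ is multiplied by at most $Ke^{-L}$, and $L$ increases by at least $\ln(1/\theta)$. Otherwise, $d$ is unchanged and $L$ increases by $\ln(1/(1-\theta))$. In both cases, Lemma 3.1 shows that $\Psi$ decreases by at most $2+\ln K$.

**Last subproblem**. After the $n-2$ steps, $\Psi=\ln(1/d)+V(1,L)\le\ln(1/d)+L+1$. Lemma 4.1 with $s=b$ gives

$$\hat c-c^*\le Ke^{-L}d\le eKe^{-\Psi},$$

and the stated bound follows. ■

## V. ANALYSIS FOR THE HYBRID VEHICLE MODEL

We now show that no rule has a better exponent than $\gamma$. We construct the demand while the rule runs, leaving it undecided on a shrinking interval. Fix $j\ge1$. Constants may depend on $T,h,\bar\alpha,j$, but not on $n$ or on the rule.

### A. Ramps and frames

Fix a smooth function $S$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, strictly increasing on $[0,1]$, with $S(t)+S(1-t)=1$. For $0<z\le\frac12$, let

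$$S_z(t)=zS(t)+(1-z)\,S\Big(1-\frac{1-z}{z}(1-t)\Big).$$

For $\frac12<z<1$, let $S_z(t)=1-S_{1-z}(1-t)$. Then $S_z$ increases strictly from $0$ to $1$ on $[0,1]$, and its mean is $z$.

By rescaling, we obtain a *ramp* on any interval, with prescribed increasing end values and any prescribed mean strictly between them. For a ramp of length $l$ and rise $Y$, the $i$-th derivative is bounded by

$$C_i\,Y\,\big(l\min\{z,1-z\}\big)^{-i}. \tag{6}$$

All derivatives vanish at the ends, so consecutive ramps join smoothly.

A *frame* consists of a reference demand in $\mathcal A$ and numbers $0<a<b<T$, $v<c_0$, $\sigma>0$. We require that $c(a)=c(b)=v$, and that the reference demand be, on $[a,b]$, the ramp from $v-\sigma$ to $v+\sigma$ with mean $v$. The *width* is $\delta=b-a$ and the *window* is $[v-\sigma,v+\sigma]$. Note that $a\ge h/v\ge\tau$.

A demand in $\mathcal A$ *fits* the frame if it equals the reference demand outside $]a,b[$ and has the same integral over $]a,b[$. All such demands have the same $A$ outside $]a,b[$. For each of them, strict concavity gives $a<t^*<b$, so $c^*=\alpha(t^*)$ lies in the window.

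*Lemma 5.1:* Given a frame, let $0<\eta\le\frac18$ and $\rho_0=\eta\delta\sigma/(2T)$. Choose

$$a+\eta\delta\le a'<b'\le b-\eta\delta,\qquad \rho\in\{\rho_0/2,\rho_0\},\qquad 0<\sigma'\le\frac{\eta\sigma\tau}{8T}.$$

There is a frame with parameters $(a',b',v-\rho,\sigma')$ such that every demand fitting it also fits the old frame. On $[a,a']\cup[b',b]$, its reference demand satisfies

$$|\alpha^{(i)}|\le C_i\,\sigma(\eta^2\delta)^{-i}. \tag{7}$$

*Proof:* The conditions $c(a')=c(b')=v-\rho$ and $c(b)=v$ prescribe the means of $\alpha$ on $[a,a']$, $[a',b']$ and $[b',b]$. These are, respectively,

$$\mu_1=v-\rho-\frac{\rho a}{a'-a},\qquad v-\rho,\qquad \mu_2=v+\frac{\rho b'}{b-b'}.$$

We have $|\mu_i-v|\le\rho T/(\eta\delta)\le\sigma/2$. Also $\rho\tau/\delta\ge\eta\sigma\tau/(4T)$. Therefore

$$v-\sigma<\mu_1<v-\rho-\sigma',\qquad v-\rho+\sigma'<\mu_2<v+\sigma,$$

and each of these four gaps is at least $\eta\sigma\tau/(8T)$.

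We can thus replace the old ramp by three ramps with the required means, taking the values $v-\rho\mp\sigma'$ at $a'$ and $b'$. The new demand belongs to $\mathcal A$, because $c(a)=v<c_0$ still holds. The two outer ramps have length at least $\eta\delta$, rise at most $2\sigma$, and $\min\{z,1-z\}\ge\eta\tau/(16T)$. Hence (6) gives (7). ■

We use Lemma 5.1 in two ways, writing $\delta'=b'-a'$. A *restriction* to $[a',b']$ takes

$$\rho=\rho_0,\qquad \sigma'=\Big(\frac{\delta'}{\delta}\Big)^j\frac{\eta\tau}{8T}\,\sigma. \tag{8}$$

A *masking* takes $a'=a+\eta\delta$, $b'=b-\eta\delta$, either value of $\rho$, and

$$\sigma'=\Big(\frac{\delta'}{\delta}\Big)^j\frac{\eta\tau}{16T}\cdot\frac\delta T\,\sigma. \tag{9}$$

In (9), we have $\sigma'\le\rho_0/8$. The windows of the two possible maskings are therefore at distance at least $\rho_0/4$ from each other. The extra factor $\delta/T$ in (9) matches the contraction in Lemma 4.1.

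*Lemma 5.2:* Consider a frame and a pin $(s,Z)$.

1) If $s<a$, all fitting demands give the same report.

2) If $s>b$, then after a suitable masking all fitting demands give the same report, and the peak time is outside $[a',b']$.

3) For every number $\hat c$, the reference demand of one of the two maskings satisfies $|\hat c-c^*|\ge\eta\delta\sigma/(16T)$.

*Proof:* In 1), the demand is already fixed on a neighborhood of $[0,s]$.

In 2), the co-state $c$ is fixed by (2). Choose a masking whose window does not contain $c$. Then $\dot x=c-\alpha$ does not vanish on $[a',b']$, so the peak lies outside this interval. Outside $]a',b'[$, the trajectory is the same for all fitting demands.

Assertion 3) follows from the distance $\rho_0/4$ between the windows. ■

It remains to choose a first frame. Fix one demand in $\mathcal A$ and a number $v\in\,]c^*,c_0[$. Since $c(0+)=\infty$ and $c(T)>c_0$, there are $a<t^*<b$ with $c(a)=c(b)=v$. Let $\mu_-<v<\mu_+$ be the means of this demand on $[0,a]$ and $[b,T]$. Put

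$$\delta_0=b-a,\qquad \sigma_0=\tfrac12\eta^{2j}\min\{v-\mu_-,\ \mu_+-v\}.$$

The first reference demand consists of three ramps. Its values at $0,a,b,T$ are $\mu_-/2$, $v-\sigma_0$, $v+\sigma_0$, $(\mu_++\bar\alpha)/2$, and the three means are $\mu_-,v,\mu_+$.

By (8) and (9), the ratio $\sigma/\delta^j$ never increases. Hence $\sigma\delta^{-i}\le\sigma_0\delta_0^{-i}$ for $i\le j$. By (6) and (7), every reference demand obtained from the first frame with a fixed $\eta$ belongs to $\mathcal A_{j,B}$, for a constant $B=B_j$ independent of $\eta$.

### B. The optimal rate

*Theorem 5.1:* Let $\mathcal C$ be $\mathcal A$, or $\mathcal A_{j,B}$ with $B\ge B_j$. There is a constant $C$ such that, for all $n\ge8$,

$$\exp(-\gamma n^2-Cn\ln n)\le\mathcal E_n(\mathcal C)\le\exp(-\gamma n^2+Cn).$$

*Proof:* The upper bound is Theorem 4.1. For the lower bound, fix a rule, take $\eta=n^{-2}$, and write $L=\ln(\delta_0/\delta)$.

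We treat the $n$ pins in turn, indexing them by $m=n,\dots,1$. By induction, all demands fitting the current frame have produced the same reports, so they lead to the same next pin $(s,Z)$. Let $\bar s$ be the point of $[a,b]$ nearest to $s$, and set

$$\theta=\theta(m,L),\qquad q=\max\{1-\theta,\ 1/n\}.$$

**Case 1**: $b-\bar s>q\delta$. We restrict to $[\bar s+\eta\delta,\ b-\eta\delta]$. The pin is then to the left of the new frame, so Lemma 5.2 gives a common report. The new width is at least

$$(q-2\eta)\delta\ge(1-3/n)\,q\delta\ge\delta/(2n).$$

Therefore $L$ increases by at most $\ln\frac1{1-\theta}+\frac6n$. By (8), $\ln(1/\sigma)$ increases by $O(\ln n)$.

**Case 2**: $b-\bar s\le q\delta$. Then $\bar s-a\ge(\theta-1/n)\delta$. We restrict to $[a+\eta\delta,\ \bar s-\eta\delta]$, so that the pin is to the right of the frame. We then mask as in Lemma 5.2, which gives a common report. As $\theta\ge\frac12$, the final width is at least

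$$(\theta-1/n-4\eta)\delta\ge(1-3/n)\,\theta\delta\ge\delta/4.$$

Therefore $L$ increases by at most $\ln\frac1\theta+\frac6n$. By (8) and (9), $\ln(1/\sigma)$ increases by at most $L+O(\ln n)$.

**Summation**. Before the pin with index $m$, consider

$$\Phi=\ln(1/\sigma)+V(m+1,L).$$

Since $0\le V_L(m,\cdot)\le n$, the terms $6/n$ change $V$ by at most $6$. In both cases, Lemma 3.1 then shows that $\Phi$ increases by at most $O(\ln n)$.

Initially, $\Phi=\gamma(n+1)^2+O(\ln n)$. After the last pin, $\Phi=\ln(1/\sigma)+V(1,L)\ge\ln(1/\sigma)+L-1$. Hence

$$\delta\sigma\ge\exp(-\gamma n^2-O(n\ln n)).$$

The rule returns the same $\hat c$ for all fitting demands. Assertion 3) of Lemma 5.2 now provides a demand in $\mathcal A_{j,B_j}$ on which its error is at least $\eta\delta\sigma/(16T)$. ■

### C. Comparison with SCOP and with shooting

*Proposition 5.1:* Let $\mathcal C$ be as in Theorem 5.1.

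1) We have $\mathcal S_n(\mathcal C)=\exp(-n\ln n+O(n))$.

2) A rule that uses only the co-states and the germs at the pins has worst-case error at least $e^{-Cn}$.

*Proof:* **Upper bound for SCOP**. This is Radzik's argument [5]. Let $c_k$ be the successive co-states, $t_{k+1}$ the peak time of $x(\cdot;c_k)$, and $\Delta_k$ its largest excess over $x_{\max}$. By (2), $c_k-c_{k+1}=\Delta_k/t_{k+1}$. Therefore

$$\Delta_{k+1}\le\Delta_k-t_{k+2}(c_k-c_{k+1})=\Delta_k\Big(1-\frac{t_{k+2}}{t_{k+1}}\Big)\le\Delta_k\ln\frac{t_{k+1}}{t_{k+2}}.$$

The times $t_k$ decrease and stay in $[\tau,T]$. The arithmetic-geometric mean inequality gives

$$\Delta_k\le\bar\alpha T\,\big(k^{-1}\ln(T/\tau)\big)^k.$$

We conclude with $0\le c_k-c^*\le\Delta_k/t^*$ at $k=n-1$.

**Lower bound for SCOP**. Take $\eta=1/n$ with $n\ge8$, and answer every pin by a masking. This is always possible. The first pin is at $T>b$. Each later pin is at the previous peak time, which lies outside $[a,b]$ by Lemma 5.2 and exceeds $t^*>a$ by Lemma 4.1.

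The width stays above $\delta_0(1-2/n)^n\ge e^{-4}\delta_0$. Each masking thus multiplies $\sigma$ by at least $1/(Cn)$, and assertion 3) of Lemma 5.2 gives the bound.

**Rules that ignore the peak**. Take $\eta=1/8$. For each pin, restrict to the longer of $[a,\bar s]$ and $[\bar s,b]$, shortened by $\eta\delta$ at both ends. The pin is outside the new frame, so its co-state and its germ are common to all fitting demands. Both $\delta$ and $\sigma$ shrink by a bounded factor, and assertion 3) of Lemma 5.2 applies again. ■

Inverting these estimates gives the number of subproblems.

*Corollary 5.1:* Let $\mathcal C$ be as in Theorem 5.1. As $\varepsilon\to0$, the least number of subproblems that guarantees $|\hat c-c^*|\le\varepsilon$ on $\mathcal C$ is

$$\sqrt{\gamma^{-1}\ln(1/\varepsilon)}+O(\ln\ln(1/\varepsilon)),$$

and B-SCOP achieves this estimate. SCOP needs $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ subproblems.

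## VI. CONCLUSIONS AND FUTURE WORKS

For the vehicle model with a bounded increasing demand, the most violated point is not the best place to pin. Pinning earlier, at a prescribed fraction of a bracket, reduces the worst-case number of subproblems to about $1.997\sqrt{\ln(1/\varepsilon)}$. No deterministic rule using the same reports has a smaller leading constant. Bounding any fixed number of derivatives of the demand by a sufficiently large constant does not change this.

These are asymptotic worst-case statements about the co-state of the first arc. The hard demands are very flat near the contact time. When $\dot\alpha(t^*)>0$, SCOP eventually converges quadratically, as it does for the uniform rope. We make no claim about running times at engineering tolerances.

Two extensions remain open. The lower bound adapts the demand to the pins, so it does not cover randomized rules. The upper bound uses a single peak to decide on which side of $t^*$ a pin lies, and the optimal exponent for a prescribed number of peaks is not determined here.
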